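# A Bézout formula for metrically multi-regular systems

Claude

*Autonomous unpublished manuscript*

The paper counts the solutions of finite-dimensional systems of generalized equations which have as many equations as unknowns and are metrically multi-regular, that is, remain regular when the variables in different blocks are perturbed independently. The data are assumed Lipschitz continuous and directionally differentiable, with semialgebraic (or definable) directional derivatives at the reference point. Each block is assigned a multiplicity by linearizing all the other blocks. It is proved that the number of local solutions of a slightly perturbed system never exceeds the product of these multiplicities, and equals it for almost all right-hand sides. A similar formula holds for metrically regular variational inclusions with a smooth single-valued part and a product of semialgebraic maximal monotone operators. For $n$ scalar equations in $n$ unknowns, continuity of the data is enough: multi-regularity implies local uniqueness.

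**Keywords:** Variational analysis; metric multi-regularity; strong regularity; Bézout theorem; topological degree; Euler characteristic

**AMS Subject Classification:** 49J53; 49K40; 47H11; 14P10

## 1. Introduction

Metric regularity guarantees that a perturbed equation has solutions and estimates the distance to them. It does not say how many solutions there are.

Recall that a mapping $F:\mathbb R^n\rightrightarrows\mathbb R^m$ is *metrically regular* near $(x^\circ,y^\circ)\in\operatorname{gph}F$ with constant $\kappa$ if
$$d(x,F^{-1}(y))\le\kappa\, d(y,F(x))\tag{1}$$
for all $(x,y)$ near $(x^\circ,y^\circ)$. It is *globally regular* if (1) holds for all $(x,y)$. It is *strongly regular* if $F^{-1}$ has a single-valued Lipschitz continuous localization.

For a smooth mapping of $\mathbb R^n$ into itself, metric regularity implies strong regularity. Without smoothness this is false. The Lipschitz continuous mapping
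$$\psi_d(\zeta)=\zeta^d/|\zeta|^{d-1},\qquad \psi_d(0)=0,\tag{2}$$
of $\mathbb C=\mathbb R^2$ is globally regular with $\kappa=1$ and takes every nonzero value $d$ times.

Much work has gone into finding classes of problems for which the two properties coincide. Dontchev and Rockafellar [8] proved this for variational inequalities over polyhedra. Ma and Sun [15] recently extended their theorem to $C^2$-cone reducible sets, and constructed a metrically regular variational inequality over a semialgebraic convex set with two local solutions. Further criteria can be found in [12, 16]. When there are several solutions, their number is known to be a topological index (see Section 2). However, no rule seems to be available for computing the index of a system from its parts.

Complex analysis has such a rule, the local Bézout theorem [10, Section 12.4]. If the tangent cones of $n$ hypersurfaces in $\mathbb C^n$ meet only at the origin, then the intersection multiplicity is the product of the multiplicities of the hypersurfaces. We show that nonsmooth real systems obey a rule of the same form. The condition on the tangent cones is replaced by *metric multi-regularity*, introduced by Dmitruk and Kruger [5, 6].

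Let $x^\circ\in\mathbb R^n$ solve the system
$$f_i(x)+Q_i\ni0,\qquad i=1,\dots,k,\tag{3}$$
where $f_i:\mathbb R^n\to\mathbb R^{m_i}$ and the sets $Q_i\subset\mathbb R^{m_i}$ are closed. Denote by $S(a,y)$ the solution set of the perturbed system
$$f_i(x+a_i)+Q_i\ni y_i,\qquad i=1,\dots,k.$$
System (3) is *metrically multi-regular* at $x^\circ$ if there are $\kappa,\delta>0$ such that, whenever all $\|a_i\|\le\delta$ and $\|y_i\|\le\delta$, some $x\in S(a,y)$ satisfies
$$\|x-x^\circ\|\le\kappa\max_{1\le i\le k}d\bigl(y_i-f_i(x^\circ+a_i),Q_i\bigr).\tag{4}$$
For strictly differentiable $f_i$ and convex $Q_i$ this is equivalent to Robinson's condition [5, 6], and hence to ordinary metric regularity. For nonsmooth data it has much stronger consequences, as the following results show.

(i) *Bézout formula* (Theorem 5.1). Let the $Q_i$ be Lipschitz manifolds whose codimensions add up to $n$. Let the $f_i$ and the parametrizations of the $Q_i$ be Lipschitz continuous and directionally differentiable, with definable (for instance, semialgebraic) directional derivatives at the reference point. If (3) is multi-regular, then a slightly perturbed system has at most $\mu_1\cdots\mu_k$ solutions near $x^\circ$, and exactly that many for almost all $y$. Here $\mu_i$ counts the solutions of the first-order approximation in which all blocks except the $i$th are made linear. It does not depend on the linearizations chosen.

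(ii) *Variational inclusions* (Theorem 6.1). For $y\in\varphi(x)+T_1(x_1)\times\dots\times T_k(x_k)$, with smooth $\varphi$ and definable maximal monotone $T_i$, ordinary metric regularity suffices for a product formula. Each factor is the number of solutions of an inclusion in the variable $x_i$ alone.

(iii) *Inverse function theorem* (Theorem 7.1). A multi-regular system of $n$ continuous scalar equations in $n$ unknowns is locally uniquely solvable. The solution is Lipschitz continuous in $y$ with the constant $\kappa$ from (4).

No weakness of the coupling between the blocks is assumed. The proof of (i) goes by induction on the dimension. The induction gives the formula at all points but one, and the remaining point is handled by integrating the multiplicity with respect to the Euler characteristic in two ways (Section 4). Sections 2 and 3 contain the preparations. Section 7 is independent of them. Whether the assumptions on directional derivatives in (i) can be dropped for blocks of two or more equations is left open.

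All spaces are Euclidean, except that the tuples $a$ and $y$ are measured by the maximum of the norms of their components. The closed ball of radius $\rho$ about $x$ is denoted by $B_\rho(x)$, the projection onto a closed convex set $K$ by $\Pi_K$, and the cardinality of a set $E$ by $\#E$. The one-sided directional derivative of $f$ at $x$ is written $f'(x;\cdot)$.

## 2. Multiplicity of a metrically regular mapping

The word *definable* refers to a fixed o-minimal structure on the real field [9]. The reader may replace it everywhere by *semialgebraic*. We use the following standard facts.

- (D1) A bounded definable function on $(0,\varepsilon)$ has a limit at $0$.
- (D2) If $g$ is definable on $\mathbb R^p$, then $\mathbb R^p$ splits into finitely many cells, which are connected definable $C^1$ submanifolds, so that $g$ is $C^1$ on each of them.
- (D3) A nonempty definable set $\Gamma$ satisfies $\dim(\operatorname{cl}\Gamma\setminus\Gamma)<\dim\Gamma$. A closed definable set of dimension at most $p-2$ does not disconnect $\mathbb R^p$.

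We call a mapping

- *tame at $x^\circ$* if it is Lipschitz continuous and directionally differentiable near $x^\circ$, and its directional derivative at $x^\circ$ is definable;
- *conical* if it is defined on the whole space, Lipschitz continuous, definable and positively homogeneous.

Smooth and piecewise smooth mappings are tame at every point. By (D1), so are definable Lipschitz continuous mappings. Sums and compositions of tame mappings are tame.

A continuous mapping $G$ from an open subset of $\mathbb R^N$ into $\mathbb R^N$ is *discrete* if all its fibres are discrete sets. Its *index* $\operatorname{ind}(G,z)$ is then the Brouwer degree of $G$ at $G(z)$ on a small ball about $z$. Two known theorems are needed.

- (Fusek [11]) If $G$ is Lipschitz continuous, directionally differentiable and metrically regular near $z^\circ$, then it is discrete near $z^\circ$.
- (Černavskiĭ [2], Väisälä [19]) If $G$ is open and discrete on a connected open set, then its index is either positive at all points or negative at all points.

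A continuous metrically regular mapping is locally open. Hence, under the assumptions of Fusek's theorem, the *multiplicity*
$$\mu[G](z)=|\operatorname{ind}(G,z)|$$
is a positive integer for all $z$ near $z^\circ$. The next two propositions collect its standard properties.

**Proposition 2.1:** *Let $G:\mathbb R^N\to\mathbb R^N$ be Lipschitz continuous, directionally differentiable and metrically regular near $z^\circ$. For every sufficiently small $r>0$ there is $\delta>0$ such that*
$$\sum_{z\in G^{-1}(y)\cap B_r(z^\circ)}\mu[G](z)=\mu[G](z^\circ)\qquad\text{if }\ \|y-G(z^\circ)\|<\delta.\tag{5}$$
*Thus $1\le\#(G^{-1}(y)\cap B_r(z^\circ))\le\mu[G](z^\circ)$. The upper bound is attained on an open subset of full measure of this ball of values $y$.*

**Proof:** Take $r$ such that $G$ is open and discrete near $B_r(z^\circ)$ and $z^\circ$ is the only point of its fibre in this ball. Take $\delta$ such that the values in question are not assumed on the boundary sphere. The degree is the same for all these values and equals the sum of the indices. The indices have a common sign, which gives (5).

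By Rademacher's theorem and the area formula, for almost every $y$ the mapping $G$ has a nonsingular derivative at each point of $G^{-1}(y)\cap B_r(z^\circ)$. All terms in (5) are then equal to 1. The set where the upper bound is attained is open because $G$ is open. □

For a globally regular conical mapping $H:\mathbb R^N\to\mathbb R^N$ we write $\mu[H]=\mu[H](0)$.

**Proposition 2.2:**

*(i) Let $H:\mathbb R^N\to\mathbb R^N$ be conical and globally regular with constant $\kappa$. Then $\|z\|\le\kappa\|H(z)\|$ for all $z$, and*
$$\sum_{z\in H^{-1}(y)}\mu[H](z)=\mu[H]\quad\text{for all }y,\qquad \mu[H]=\max_y\#H^{-1}(y).\tag{6}$$

*(ii) Let $G:\mathbb R^N\to\mathbb R^N$ be tame at $z^\circ$ and metrically regular near $z^\circ$ with constant $\kappa$. Then $H=G'(z^\circ;\cdot)$ is conical and globally regular with constant $\kappa$, and $\mu[G](z^\circ)=\mu[H]$.*

**Proof:** (i) The fibre $H^{-1}(0)$ is a discrete cone, so it equals $\{0\}$. The estimate now follows from (1), and (6) follows from Proposition 2.1 by homogeneity.

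(ii) The mappings $G_t(w)=(G(z^\circ+tw)-G(z^\circ))/t$ converge to $H$ uniformly on bounded sets as $t\downarrow0$. Given $w$ and $y$, for small $t$ there is $w_t$ with
$$G_t(w_t)=y,\qquad\|w_t-w\|\le\kappa\|y-G_t(w)\|.$$
Passing to a cluster point of $w_t$ proves the global regularity of $H$. By (i), for small $t$ the linear homotopy between $G_t$ and $H$ has no zeros on the unit sphere. Hence the indices are equal. □

**Remark 1:** The argument in (ii) also shows that global regularity with a given constant is preserved under locally uniform limits of continuous mappings.

**Remark 2:** In the setting of (i), part (ii) gives $\mu[H](z)=\max_y\#\{w:H'(z;w)=y\}$. The mapping $(z,w)\mapsto H'(z;w)$ is definable. Therefore $\mu[H](\cdot)$ is a definable function, and by (6) it takes finitely many values.

## 3. Conical mappings and their linearizations

Let $g:\mathbb R^p\to\mathbb R^N$ be conical. By (D2), the open set $R(g)$ of points near which $g$ is $C^1$ has full measure. The elements of the compact set
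$$\mathcal D(g)=\operatorname{cl}\{\nabla g(u):u\in R(g)\}$$
are called the *linearizations* of $g$. We abbreviate $g_u=g'(u;\cdot)$. This mapping is conical, and $g_0=g$.

**Proposition 3.1:** *Let $g:\mathbb R^p\to\mathbb R^N$ be conical and $u\in\mathbb R^p$.*

*(i) There is $A\in\mathcal D(g)$ with $g(u)=Au$.*

*(ii) $\mathcal D(g_u)\subset\mathcal D(g)$, and $g_u(w+su)=g_u(w)+sg(u)$ for all $w\in\mathbb R^p$ and $s\in\mathbb R$.*

*(iii) Let $m:\mathcal D(g)\to\mathbb Z$ be locally constant, and let $m(A)=m(A')$ whenever $\operatorname{rank}(A-A')\le1$. Then $m$ is constant.*

**Proof:** (i) For $u\in R(g)$ this is Euler's identity. The general case follows by passing to the limit.

(ii) For almost every $w$, the point $u+tw$ belongs to $R(g)$ for almost all $t>0$, and hence, by definability, for all small $t>0$. By (D1), $\nabla g(u+tw)$ has a limit $A(w)\in\mathcal D(g)$ as $t\downarrow0$. Thus the mappings $w\mapsto(g(u+tw)-g(u))/t$ converge to $g_u$ locally uniformly, while their derivatives converge to $A(w)$ boundedly almost everywhere. It follows that $\nabla g_u(w)=A(w)$ almost everywhere, which proves the inclusion.

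The identity is obtained by differentiating at $t=+0$ the equality
$$g\bigl(u+t(w+su)\bigr)=(1+ts)\,g\Bigl(u+\frac{t}{1+ts}\,w\Bigr).$$

(iii) Take a decomposition as in (D2). The function $m\circ\nabla g$ is constant on each open cell. Let $E$ be the closure of the union of all cells of dimension at most $p-2$ and all sets $\operatorname{cl}\Gamma\setminus\Gamma$ with $\Gamma$ a cell of dimension $p-1$. By (D3), $\mathbb R^p\setminus E$ is connected.

A point outside $E$ which is not in an open cell lies in a cell $\Gamma$ of dimension $p-1$. It has a neighbourhood which $\Gamma$ divides into two connected parts $W_+$ and $W_-$, each contained in an open cell. Choose a vector $e$ transversal to $\Gamma$ and pointing into $W_+$. For nearby $v\in\Gamma$, the limits
$$A_\pm(v)=\lim_{t\to\pm0}\nabla g(v+te)\in\mathcal D(g)$$
exist by (D1).

The mappings $v\mapsto g(v+te)$ on $\Gamma$ converge to $g|_\Gamma$, and their derivatives converge boundedly as $t\to+0$ and as $t\to-0$. Hence, for almost every such $v$, both $A_+(v)$ and $A_-(v)$ agree with the derivative of $g|_\Gamma$ on the tangent hyperplane. Their difference then has rank at most 1. So $m\circ\nabla g$ has the same value on $W_+$ and $W_-$.

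Consequently $m\circ\nabla g$ extends from the open cells to a locally constant function on $\mathbb R^p\setminus E$, and is therefore constant. The values of $\nabla g$ on the open cells are dense in $\mathcal D(g)$, so $m$ is constant. □

For $g:\mathbb R^p\to\mathbb R^N$ and $h:\mathbb R^q\to\mathbb R^N$ put
$$(g\oplus h)(u,v)=g(u)+h(v).$$
We say that $(g,h)$ is a *regular pair* if $g$ and $h$ are conical, $p+q=N\ge1$, and $g\oplus h$ is globally regular. The cases $p=0$ and $q=0$ are allowed.

The next proposition shows that linearizing one member of a regular pair gives a multiplicity which does not depend on the linearization.

**Proposition 3.2:** *Let $(g,h)$ be a regular pair, $A\in\mathcal D(g)$ and $B\in\mathcal D(h)$.*

*(i) The pairs $(g_u,h_v)$, for all $u$ and $v$, and the pairs $(g,B)$, $(A,h)$, $(A,B)$ are regular.*

*(ii) The number $\mu[g\oplus B]$ does not depend on $B$, and $\mu[A\oplus h]$ does not depend on $A$.*

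*(iii) Let $p\ge1$, and let $\pi:\mathbb R^N\to\mathbb R^p$ be a linear surjection with kernel $B\mathbb R^q$. Then $\pi g$ is globally regular and $\mu[\pi g]=\mu[g\oplus B]$.*

**Proof:** (i) The mapping $g_u\oplus h_v$ is the directional derivative of $g\oplus h$ at $(u,v)$. By Proposition 2.2 it is globally regular with the same constant. For $u=0$ and $v\in R(h)$ it equals $g\oplus\nabla h(v)$. Passing to the limit (Remark 1 of Section 2) shows that $(g,B)$ is regular. The pair $(A,h)$ is regular by symmetry. Applying the latter statement to $(g,B)$ shows that $(A,B)$ is regular.

(ii) By (i), all matrices $A\oplus B$ are nonsingular. For $u\in R(g)$ and $v\in R(h)$, the sign of $\det(\nabla g(u)\oplus\nabla h(v))$ is the index of $g\oplus h$ at $(u,v)$. It therefore does not depend on $(u,v)$. By continuity, $\det(A\oplus B)$ has one sign on $\mathcal D(g)\times\mathcal D(h)$.

The function $m(B)=\mu[g\oplus B]$ is locally constant on $\mathcal D(h)$, by the estimate in Proposition 2.2(i) and the homotopy invariance of the degree. Let $B_0,B_1\in\mathcal D(h)$ differ by a matrix of rank at most 1, and put $B_s=(1-s)B_0+sB_1$. For each $A\in\mathcal D(g)$ the function $s\mapsto\det(A\oplus B_s)$ is affine, so it does not vanish on $[0,1]$. By Proposition 3.1(i), $g\oplus B_s$ vanishes only at the origin. Thus $m(B_0)=m(B_1)$, and Proposition 3.1(iii) shows that $m$ is constant. The second assertion is symmetric.

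(iii) The matrix $B$ is injective. Hence $(u,v)\mapsto u$ maps $(g\oplus B)^{-1}(y)$ bijectively onto $(\pi g)^{-1}(\pi y)$. Let $\sigma$ be a linear right inverse of $\pi$. Given $u$ and $\xi$, apply (1) to $g\oplus B$ at the point $(u,0)$ with $y=g(u)+\sigma(\xi-\pi g(u))$. This proves that $\pi g$ is globally regular. The multiplicities are equal by (6). □

We denote the two numbers in (ii) by
$$\mu[g\,|\,h]=\mu[g\oplus B],\qquad\mu[h\,|\,g]=\mu[A\oplus h].$$

## 4. Product formula for mappings with separated variables

Recall that the *Euler characteristic* $\chi$ of a definable set is the sum of $(-1)^{\dim\Gamma}$ over the cells $\Gamma$ of any cell decomposition of this set [9, Chapter 4]. A point has $\chi=1$. A closed half-space in $\mathbb R^p$, $p\ge1$, has
$$\chi=(-1)^p+(-1)^{p-1}=0.\tag{7}$$
A definable function $\phi$ with finitely many integer values is called *constructible*. Its integral over a definable set $E$ is
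$$\int_E\phi\,d\chi=\sum_j j\,\chi(E\cap\phi^{-1}(j)).$$
The integral is additive in $\phi$. For every definable mapping $F:E\to E'$ it satisfies the Fubini formula [9, 20]
$$\int_E\phi\,d\chi=\int_{E'}\Bigl(\int_{F^{-1}(y)}\phi\,d\chi\Bigr)d\chi(y).\tag{8}$$

**Theorem 4.1:** *Every regular pair $(g,h)$ satisfies*
$$\mu[g\oplus h]=\mu[g\,|\,h]\;\mu[h\,|\,g].$$

Combining (6) with (8), as is done below, is Viro's way of deriving the Riemann–Hurwitz formula [20]. Here it is applied to two different mappings over a suitably chosen half-space.

**Proof:** If $q=0$, then $\mu[g\,|\,h]=\mu[g]$, while $\mu[h\,|\,g]=1$ as the multiplicity of a nonsingular linear mapping. The case $p=0$ is symmetric. This covers $N=1$. We argue by induction on $N$ and assume $p,q\ge1$.

Put $G=g\oplus h$ and
$$\alpha(u)=\mu[g_u\,|\,h],\qquad\beta(v)=\mu[h_v\,|\,g].$$
These numbers are defined because $(g_u,h)$ and $(g,h_v)$ are regular pairs. Since $\mathcal D(h_v)\subset\mathcal D(h)$ and $\mathcal D(g_u)\subset\mathcal D(g)$, we also have
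$$\alpha(u)=\mu[g_u\,|\,h_v],\qquad\beta(v)=\mu[h_v\,|\,g_u]\qquad\text{for all }u,v.\tag{9}$$
We shall prove that
$$\mu[G](u,v)=\alpha(u)\beta(v)\tag{10}$$
for all $(u,v)$. At the origin, this is the assertion of the theorem.

*Step 1: (10) holds if $(u,v)\ne(0,0)$.* By symmetry we may assume $u\ne0$. Then $g(u)=G(u,0)\ne0$. Let $P:\mathbb R^N\to\mathbb R^{N-1}$ be a linear surjection with kernel $\mathbb Rg(u)$, and put
$$\bar g=Pg_u|_{u^\perp},\qquad\bar h=Ph_v.$$
By Proposition 3.1(ii), $g_u$ is the $\oplus$-sum of $g_u|_{u^\perp}$ and the linear mapping $s\mapsto sg(u)$. Eliminating this linear summand by Proposition 3.2(iii), we see that $(\bar g,\bar h)$ is a regular pair and
$$\mu[G](u,v)=\mu[g_u\oplus h_v]=\mu[\bar g\oplus\bar h].$$

The set $R(g_u)$ is invariant under translations along $u$. So we can choose $A=\nabla g_u(w)$ with $w\in R(g_u)\cap u^\perp$. Choose also $B=\nabla h_v(w')$ with $w'\in R(h_v)$. Then
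$$Au=g(u),\qquad\bar A=PA|_{u^\perp}\in\mathcal D(\bar g),\qquad\bar B=PB\in\mathcal D(\bar h).$$
Eliminating the same linear summand from $g_u\oplus B$ and from $A\oplus h_v$, and using (9), we get
$$\alpha(u)=\mu[\bar g\oplus\bar B]=\mu[\bar g\,|\,\bar h],\qquad\beta(v)=\mu[\bar A\oplus\bar h]=\mu[\bar h\,|\,\bar g].$$
The induction hypothesis for $(\bar g,\bar h)$ gives (10).

*Step 2: (10) holds at the origin.* Fix now $B\in\mathcal D(h)$, and let $\pi$ be as in Proposition 3.2(iii). That proposition and Proposition 2.2(ii) give
$$\alpha(u)=\mu[g_u\oplus B]=\mu[\pi g_u]=\mu[\pi g](u).$$
By Remark 2 of Section 2, $\alpha$ is constructible. The same is true of $\beta$ and $\mu[G](\cdot)$.

Let $\ell$ be the first coordinate of $\pi$. It is a nonzero linear functional on $\mathbb R^N$. Consider the definable set
$$E=\{(u,v):\ \ell g(u)+\ell h(v)\ge0\}.$$
It is the preimage under $G$ of a closed half-space. By (6), (7) and (8),
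$$\int_E\mu[G](u,v)\,d\chi=\mu[G]\;\chi(\{y:\ell y\ge0\})=0.$$
For every $c\in\mathbb R$, the set $\{u:\ell g(u)\ge c\}$ is the preimage under $\pi g$ of a closed half-space in $\mathbb R^p$. The same reasoning, applied to $\pi g$, gives
$$\int_{\{u:\ \ell g(u)\ge c\}}\alpha(u)\,d\chi=0.$$
Applying (8) to the projection $(u,v)\mapsto v$, we obtain
$$\int_E\alpha(u)\beta(v)\,d\chi=\int_{\mathbb R^q}\beta(v)\Bigl(\int_{\{u:\ \ell g(u)\ge-\ell h(v)\}}\alpha(u)\,d\chi\Bigr)d\chi(v)=0.$$

Thus the difference of the two sides of (10) has zero integral over $E$. By Step 1 it vanishes outside the origin, and the origin belongs to $E$. Hence it vanishes at the origin too. □

The next theorem extends the formula to any number of groups of variables. The variables have to be separated only in the derivative at the reference point.

**Theorem 4.2:** *Let $G:\mathbb R^N\to\mathbb R^N$ be tame at $z^\circ$ and metrically regular near $z^\circ$. Suppose that $G'(z^\circ;\cdot)=g_1\oplus\dots\oplus g_k$ with conical $g_i$. Choose $A_j\in\mathcal D(g_j)$ and put*
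$$G_i=A_1\oplus\dots\oplus A_{i-1}\oplus g_i\oplus A_{i+1}\oplus\dots\oplus A_k.$$
*Then each $G_i$ is globally regular, $\mu[G_i]$ does not depend on the choice of the $A_j$, and*
$$\mu[G](z^\circ)=\mu[G_1]\cdots\mu[G_k].$$

**Proof:** A $\oplus$-sum of linearizations is a linearization of the $\oplus$-sum. So the first two assertions follow from Propositions 2.2(ii) and 3.2, applied to the pair formed by $g_i$ and the sum of the other $g_j$.

For $1\le i\le k+1$ put
$$H_i=A_1\oplus\dots\oplus A_{i-1}\oplus g_i\oplus\dots\oplus g_k.$$
The mapping $H_1$ is globally regular, and $\mu[H_1]=\mu[G](z^\circ)$. Suppose that $H_i$ is globally regular, $i\le k$, and split it into $g_i$ and the remaining summands. Then $H_{i+1}$ is globally regular by Proposition 3.2, and
$$\mu[H_i]=\mu[G_i]\,\mu[H_{i+1}]$$
by Theorem 4.1. Finally, $H_{k+1}$ is linear, so $\mu[H_{k+1}]=1$. □

## 5. Systems of generalized equations

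In system (3) all blocks depend on the same variable. Multi-regularity allows each block to be given its own copy of this variable, which makes Theorem 4.2 applicable.

A closed set $Q\subset\mathbb R^m$ is called a *tame manifold of codimension $c$* at $q^\circ\in Q$ if there is a bi-Lipschitz mapping $\gamma$ of a neighbourhood of $0\in\mathbb R^{m-c}$ onto a neighbourhood of $q^\circ$ in $Q$, which is tame at $0$ and satisfies $\gamma(0)=q^\circ$. Examples are smooth manifolds, graphs of tame mappings and graphs of definable maximal monotone operators. The set $Q=\{0\}$, with $c=m$, corresponds to ordinary equations.

Suppose that each $f_i$ is tame at $x^\circ$, and each $Q_i$ is a tame manifold of codimension $c_i$ at $-f_i(x^\circ)$ with parametrization $\gamma_i$. Write $f_i'=f_i'(x^\circ;\cdot)$ and $\gamma_i'=\gamma_i'(0;\cdot)$. The mapping $\gamma_i'$ and all its linearizations are injective. The range $C_i$ of $\gamma_i'$ is the tangent cone to $Q_i$.

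For each $j$, choose $A_j\in\mathcal D(f_j')$ and let $L_j$ be the range of a matrix from $\mathcal D(\gamma_j')$. The *$i$th partial linearization* of (3) is the system
$$f_i'(x)+C_i\ni y_i,\qquad A_jx+L_j\ni y_j\quad(j\ne i).\tag{11}$$

**Theorem 5.1:** *Let $x^\circ$ solve (3). Suppose that the $f_i$ are tame at $x^\circ$, the $Q_i$ are tame manifolds at $-f_i(x^\circ)$ with $c_1+\dots+c_k=n$, and (3) is metrically multi-regular at $x^\circ$. Then the following hold.*

*(i) The largest number $\mu_i$ of solutions of (11), over all right-hand sides, is finite and does not depend on the choice of the $A_j$ and $L_j$.*

*(ii) For every sufficiently small $\rho>0$ there is $\delta>0$ such that*
$$1\le\#\bigl(S(a,y)\cap B_\rho(x^\circ)\bigr)\le\mu_1\mu_2\cdots\mu_k\qquad\text{if }\ \|a\|<\delta,\ \|y\|<\delta.\tag{12}$$

*(iii) For each such $a$, including $a=0$, the upper bound in (12) is attained on an open subset of full measure of the ball $\|y\|<\delta$.*

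**Proof:** Let $z=(z_1,\dots,z_k)$, where $z_i=(x_i,w_i)\in\mathbb R^n\times\mathbb R^{m_i-c_i}$, and let $z_i^\circ=(x^\circ,0)$. Define
$$G(z)=\Bigl((x_i-x_k)_{i<k},\ \bigl(f_i(x_i)+\gamma_i(w_i)\bigr)_{i\le k}\Bigr).$$
The domain and range spaces both have dimension $(k-1)n+\sum m_i$. The mapping $G$ is tame at $z^\circ$, $G(z^\circ)=0$, and the variables $z_i$ are separated. We write values of $G$ as $(b,y)$ and put $b_k=0$.

We first show that $G$ is metrically regular near $z^\circ$. Take $z$ near $z^\circ$ and $(b,y)$ near $0$. Put $\varepsilon=\|(b,y)-G(z)\|$ and $\tilde x_i=x_k+b_i$. With constants independent of $z$, $b$ and $y$, we have
$$\|\tilde x_i-x_i\|=O(\varepsilon),\qquad\|y_i-f_i(\tilde x_i)-\gamma_i(w_i)\|=O(\varepsilon).$$
Condition (4) with $a_i=\tilde x_i-x^\circ$ gives a vector $h$ with $\|h\|=O(\varepsilon)$ such that
$$q_i:=y_i-f_i(\tilde x_i+h)\in Q_i\qquad\text{for all }i.$$
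Since $\|q_i-\gamma_i(w_i)\|=O(\varepsilon)$, we have $q_i=\gamma_i(w_i')$ with $\|w_i'-w_i\|=O(\varepsilon)$. The point with components $(\tilde x_i+h,w_i')$ belongs to $G^{-1}(b,y)$ and lies within $O(\varepsilon)$ of $z$. So $G$ is metrically regular, and Theorem 4.2 applies.

(i) The matrices chosen for (11) determine linearizations of the summands of $G'(z^\circ;\cdot)$, and thus the mappings $G_i$ of Theorem 4.2. A solution of $G_i(z)=(b,y)$ is determined by its component $x=x_i$: indeed, $x_j=x+b_j-b_i$, and all the $w_j$ enter injectively. The admissible values of $x$ are exactly the solutions of (11) with $y_j$ replaced by $y_j-A_j(b_j-b_i)$. By (6), $\mu_i=\mu[G_i]$. This proves (i) and shows that
$$\mu[G](z^\circ)=\mu_1\cdots\mu_k.$$

(ii) Fix a small $r$ as in Proposition 2.1, and put $b_i=a_i-a_k$. If $\rho$ and then $\delta$ are small enough, the formulas
$$x_i=x+a_i,\qquad w_i=\gamma_i^{-1}\bigl(y_i-f_i(x+a_i)\bigr)$$
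define an injection of $S(a,y)\cap B_\rho(x^\circ)$ into $G^{-1}(b,y)\cap B_r(z^\circ)$. For small $\delta$ it is onto, because the latter set shrinks to $z^\circ$ as $(a,y)\to0$. Now (12) follows from (5).

(iii) In the linear coordinates $b_i=x_i-x_k$ and $\zeta=(x_k,w_1,\dots,w_k)$, the mapping $G$ takes the form $(b,\zeta)\mapsto(b,\Phi(b,\zeta))$. Fix $b$. Along the homotopy
$$(b',\zeta)\mapsto\bigl(b',\Phi(b+t(b'-b),\zeta)\bigr),\qquad0\le t\le1,$$
the preimage of $(b,y)$ does not change. Therefore $\mu[G](b,\zeta)=|\operatorname{ind}(\Phi(b,\cdot),\zeta)|$.

For almost every $y$, the Lipschitz continuous mapping $\Phi(b,\cdot)$ has a nonsingular derivative at all preimages of $y$. All terms in (5) are then equal to 1, and the upper bound is attained. The set of $y$ where it is attained is open because $G$ is open. □

**Remark 1:** The linear inclusions in (11) confine $x$ to a translate of the $c_i$-dimensional subspace $\bigcap_{j\ne i}A_j^{-1}(L_j)$. Thus $\mu_i$ is the multiplicity of the $i$th block *along a subspace*, in the spirit of [6, Section 4]. It is found from a problem with $c_i$ unknowns, however large $n$ is.

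**Corollary 5.2:** *Under the conditions of Theorem 5.1, the following are equivalent:*

*(i) $S$ has a single-valued Lipschitz continuous localization near $((0,0),x^\circ)$;*

*(ii) $S(0,\cdot)$ has a single-valued localization near $(0,x^\circ)$;*

*(iii) for each $i$, some (equivalently, every) partial linearization (11) has at most one solution for every right-hand side.*

**Proof:** Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 5.1(iii). If (iii) holds, then $\mu[G](z^\circ)=1$. So $G$ has a single-valued local inverse, which is Lipschitz continuous by metric regularity. This gives (i). □

Taking $f_i(x)=-x$ yields a statement about transversal, or strongly regular [13], collections of sets.

**Corollary 5.3:** *Let $Q_1,\dots,Q_k\subset\mathbb R^n$ be tame manifolds at a common point $x^\circ$, with codimensions adding up to $n$. Suppose that, for some $\kappa>0$ and all small $y_i$,*
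$$d\Bigl(x^\circ,\bigcap_i(Q_i-y_i)\Bigr)\le\kappa\max_i d(x^\circ+y_i,Q_i).$$
*Let $\mu_i$ be the largest number of points in which the tangent cone $C_i$ meets a translate of $\bigcap_{j\ne i}L_j$. Then small translates of the $Q_i$ have at most $\mu_1\cdots\mu_k$ common points near $x^\circ$, and almost all small translates have exactly that many.*

**Example 5.4** With $\psi_d$ from (2), the system $\psi_{d_i}(x_i)=0$, $i=1,\dots,k$, in $\mathbb C^k$ is multi-regular, and $\mu_i=d_i$. So every list of multiplicities occurs.

The multiplicities depend on the coupling. Consider in $\mathbb C^2$ the system
$$\psi_d(x_1)+tx_2=0,\qquad\psi_e(x_2)+tx_1=0.$$
By the perturbation estimate [6, Corollary 5.8], applied with the maximum norm, it is multi-regular when $|t|<1$ and when $|t|>\max\{d,e\}$. Shrinking the smaller terms to zero shows that $(\mu_1,\mu_2)=(d,e)$ in the first case and $(\mu_1,\mu_2)=(1,1)$ in the second.

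**Example 5.5** Multi-regularity cannot be replaced by metric regularity. The two scalar equations
$$\operatorname{Re}\psi_2(x)=0,\qquad\operatorname{Im}\psi_2(x)=0$$
form a metrically regular semialgebraic system. It has two solutions for every nonzero right-hand side. If the second function is linearized at $x=(1,1)$, the kernel of the linearization is the line $x_1+x_2=0$, on which the first function vanishes identically. So (11) has infinitely many solutions for $y=0$.

## 6. Variational inclusions in product spaces

Consider the inclusion
$$y\in\varphi(x)+T(x),\qquad T(x)=T_1(x_1)\times\dots\times T_k(x_k),\tag{13}$$
where $\varphi:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and the $T_i:\mathbb R^{n_i}\rightrightarrows\mathbb R^{n_i}$ are maximal monotone, with $n_1+\dots+n_k=n$. First-order conditions for Nash equilibria with convex strategy sets have this form, as do Karush–Kuhn–Tucker systems with several convex constraint sets. The nonsmooth terms already depend on separate variables, so ordinary metric regularity is sufficient here.

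Let $x^\circ$ solve (13) for $y=0$. Put $z^\circ=x^\circ-\varphi(x^\circ)$ and $J_i=(I+T_i)^{-1}$. We assume that $J_i$ is tame at $z_i^\circ$, which is automatic if $T_i$ is definable. With $J_i'=J_i'(z_i^\circ;\cdot)$, the graphical derivative $DT_i$ of $T_i$ at the reference point is given by
$$\operatorname{gph}DT_i=\{(J_i'(\zeta),\,\zeta-J_i'(\zeta)):\zeta\in\mathbb R^{n_i}\}.$$

**Theorem 6.1:** *Let each $J_i$ be tame at $z_i^\circ$, and let $\varphi+T$ be metrically regular near $(x^\circ,0)$. Then there are $n_i\times n_i$ matrices $M_i$ with the following properties.*

*(i) Each $M_i+DT_i$ is globally regular, and $\mu_i=\max_{y_i}\#(M_i+DT_i)^{-1}(y_i)$ is finite.*

*(ii) For every sufficiently small $\rho>0$ there is $\delta>0$ such that, for $\|y\|<\delta$, inclusion (13) has at most $\mu_1\cdots\mu_k$ solutions in $B_\rho(x^\circ)$. It has exactly that many for $y$ in an open subset of full measure.*

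**Proof:** Put $J=J_1\times\dots\times J_k$ and consider Robinson's normal map [17]
$$G(z)=\varphi(J(z))+z-J(z).$$
The mapping $x\mapsto x+y-\varphi(x)$ is a bijection of the solution set of (13) onto $G^{-1}(y)$, with inverse $J$. Both mappings are locally Lipschitz continuous in their arguments. Hence $G$ is metrically regular near $z^\circ$, and solutions near $x^\circ$ correspond to preimages near $z^\circ$.

The mapping $G$ is tame at $z^\circ$, and $G'(z^\circ;\cdot)=g_1\oplus\dots\oplus g_k$ with
$$g_i=\nabla_{x_i}\varphi(x^\circ)J_i'+E_i(I-J_i'),$$
where $E_i$ is the embedding of the $i$th factor. By Theorem 4.2 and Proposition 2.1, assertion (ii) holds with the numbers $\mu[G_i]$ in place of $\mu_i$.

Eliminate the linear summands of $G_i$ by Proposition 3.2(iii). The result is a globally regular mapping of $\mathbb R^{n_i}$ with multiplicity $\mu[G_i]$, of the form
$$U_iJ_i'+V_i(I-J_i')$$
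with square matrices $U_i$ and $V_i$. A small change of $V_i$ preserves global regularity, by Milyutin's theorem ([7], [6, Theorem 2.1]). It also preserves the multiplicity, by Proposition 2.2(i) and homotopy invariance. So we may assume that $V_i$ is nonsingular.

Put $M_i=V_i^{-1}U_i$. Then $M_iJ_i'+I-J_i'$ is globally regular with multiplicity $\mu[G_i]$. It is the normal map of $M_i+DT_i$. The correspondence described at the start of the proof, together with (6), gives (i) with $\mu_i=\mu[G_i]$. □

Call $T_i$ *unramified* at the reference point if every globally regular mapping of the form $M+DT_i$, with $M$ linear, has a single-valued inverse. This is a property of $T_i$ alone.

**Corollary 6.2:** *Under the conditions of Theorem 6.1, every unramified factor has $\mu_i=1$. If all factors are unramified, then $\varphi+T$ is strongly regular near $(x^\circ,0)$.*

**Remark 1:** A factor with $n_i=1$ is unramified, because a continuous open function on the line is strictly monotone.

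A factor with $DT_i=H+N_K$, where $H$ is linear and $N_K$ is the normal cone mapping of a closed convex cone $K$, is also unramified. This follows from the index theorem of Ma and Sun [15, Theorem 3.4]: a mapping $A(I-\Pi_K)+B\Pi_K$ which is open and discrete near a point of $K$ has index $\pm1$ there. Normal cone mappings of $C^2$-cone reducible sets have graphical derivatives of this form (see [1]).

Thus, in a problem with arbitrary semialgebraic convex constraint sets, the cone reducible factors contribute 1, and the contributions of the other factors multiply. The example in [15, Section 5] shows that the latter can exceed 1.

## 7. Systems of continuous scalar equations

By Remark 1 of Section 5, a block consisting of one scalar equation has multiplicity 1. If all blocks are of this kind, uniqueness holds without tameness and even without Lipschitz continuity.

**Theorem 7.1:** *Let $f_1,\dots,f_n:\mathbb R^n\to\mathbb R$ be continuous. Suppose that the system $f_i(x)=0$, $i=1,\dots,n$, is metrically multi-regular at its solution $x^\circ$ with constants $\kappa$ and $\delta$. Let $U\subset B_\delta(x^\circ)$ be an open convex neighbourhood of $x^\circ$ on which all $|f_i|<\delta$. Then*
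$$\|h\|\le\kappa\max_{1\le i\le n}|f_i(x_i+h)-f_i(x_i)|\qquad\text{whenever all }x_i,\ x_i+h\in U.\tag{14}$$
*In particular, for small $(a,y)$ the perturbed system has exactly one solution near $x^\circ$, and this solution is Lipschitz continuous in $y$ with constant $\kappa$.*

Example 5.5 shows that ordinary metric regularity is not sufficient for this conclusion.

The functions are not assumed differentiable at any point, so a substitute for gradients is needed. For a continuous function $f$, let $K^+(f)$ and $K^-(f)$ be the sets of all its Fréchet subgradients and supergradients, respectively, at points of $U$. For $\varepsilon>0$ put
$$K_\varepsilon(f)=\{p:\ d(p,K^+(f))<\varepsilon,\ \ d(p,K^-(f))<\varepsilon\}.$$
The following mean value inequality is proved by doubling the variables, as in the theory of viscosity solutions [4].

**Proposition 7.2:** *Let $f$ be continuous on $U$, let $x_0,x_0+v\in U$ with $v\ne0$, and let $f(x_0+v)-f(x_0)>\lambda$. Then for every $\varepsilon>0$ there is $p\in K_\varepsilon(f)$ with $\langle p,v\rangle\ge\lambda$. In particular, $K_\varepsilon(f)\ne\emptyset$.*

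**Proof:** Subtracting a linear function, we may assume $\lambda=0$. Let $I=[x_0,x_0+v]$. Choose $r\in(0,1/2)$ such that $W=\{x:d(x,I)\le2r\}$ lies in $U$. Choose $\eta\in(0,r)$ such that
$$|f(x')-f(x)|<\varepsilon r^2\qquad\text{for }x,x'\in W,\ \|x'-x\|\le\eta.$$
Divide $I$ into $l$ equal segments of length less than $\eta/2$. The increment $\theta$ of $f$ along one of them is positive. Put $I'=[0,v/l]$.

For $R>0$, let $(x,x')$ maximize over $W\times W$ the function
$$f(x')-f(x)-R\,d(x'-x,I')^2-\varepsilon\,d(x,I)^2,$$
and put $w=x'-x$. The maximum is at least $\theta$. Hence $d(w,I')\to0$ as $R\to\infty$. Also $f(x')-f(x)\ge\theta$, so $\|w\|$ stays bounded away from zero. Fix $R$ so large that $\|w\|\le\eta$ and $d(w,I')<\|w\|$.

Then $\varepsilon\,d(x,I)^2<f(x')-f(x)<\varepsilon r^2$. So $d(x,I)<r$, and both $x$ and $x'$ are interior points of $W$. Therefore
$$p=2R\,(w-\Pi_{I'}(w))$$
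is a supergradient of $f$ at $x'$, and $p-2\varepsilon(x-\Pi_I(x))$ is a subgradient of $f$ at $x$. These vectors differ by less than $\varepsilon$, so $p\in K_\varepsilon(f)$.

Finally, $d(w,I')<\|w\|$ means that $\Pi_{I'}(w)=tv$ with $t>0$. Since $0\in I'$, the projection inequality gives $\langle p,tv\rangle\ge0$. □

**Proof of Theorem 7.1:** Put $c=1/\kappa$, fix $\varepsilon\in(0,c/2)$, and write $K_i^\pm=K^\pm(f_i)$ and $K_i=K_\varepsilon(f_i)$.

*Step 1: linear independence.* Let $\lambda\in\mathbb R^n$. Let $p_i$ be a subgradient of $f_i$ at a point $x_i\in U$ if $\lambda_i>0$, and a supergradient if $\lambda_i<0$. If $\lambda_i=0$, take any $p_i$ and any $x_i\in U$. For small $t>0$, multi-regularity gives $h_t$ with
$$\|h_t\|\le\kappa t,\qquad f_i(x_i+h_t)=f_i(x_i)-t\operatorname{sign}\lambda_i.$$
Hence $-t\sum|\lambda_i|\ge\langle\sum\lambda_ip_i,h_t\rangle-o(t)$, and so $\|\sum\lambda_ip_i\|\ge c\sum|\lambda_i|$. Consequently,
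$$\Bigl\|\sum_i\lambda_ip_i\Bigr\|\ge(c-\varepsilon)\sum_i|\lambda_i|\tag{15}$$
for all $\lambda$ and all $p_i\in K_i$. Inequality (15) remains true if some $p_i$ is taken from $K_i^+$ with $\lambda_i>0$, or from $K_i^-$ with $\lambda_i<0$.

*Step 2: the determinant has one sign on $K_1\times\dots\times K_n$.* It suffices to show that the sign is preserved when one row is changed. Fix $i$ and vectors $p_j\in K_j$, $j\ne i$. They are linearly independent by (15). Let $v$ be a unit vector orthogonal to them. As a function of the $i$th row $p$, the determinant is a nonzero multiple of $\langle p,v\rangle$. Since $|\langle p,v\rangle|$ is the distance from $p$ to the span of the $p_j$, (15) gives
$$|\langle p,v\rangle|\ge c-\varepsilon\qquad\text{for all }p\in K_i^+\cup K_i^-.\tag{16}$$

Suppose that the restriction of $f_i$ to a line $\Lambda=x_0+\mathbb Rv$ has a local minimum at $x_0\in U$. Minimize
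$$f_i(x)+R\,d(x,\Lambda)^2+\langle x-x_0,v\rangle^2$$
over a small closed ball about $x_0$. As $R\to\infty$, the minimizers $x$ tend to $x_0$. They provide subgradients $p$ with $\langle p,v\rangle=-2\langle x-x_0,v\rangle\to0$, contrary to (16). Local maxima are excluded in the same way.

So $f_i$ is strictly monotone on every chord of $U$ parallel to $v$. The continuous function $f_i(x+tv)-f_i(x)$ therefore has no zeros on the convex set $\{(x,t):t>0,\ x\in U,\ x+tv\in U\}$. Replacing $v$ by $-v$ if necessary, we may assume it is positive. Every $p\in K_i^+$ then satisfies $\langle p,v\rangle\ge0$, and hence $\langle p,v\rangle\ge c-\varepsilon$ by (16). Thus $\langle p,v\rangle>c-2\varepsilon>0$ for all $p\in K_i$, as required.

*Step 3: passing to convex hulls.* If a matrix $M$ has rows $p_i\in K_i$, then (15) yields by duality
$$\|M^{-1}y\|\le(c-\varepsilon)^{-1}\max_i|y_i|.\tag{17}$$
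Now let the $i$th row of $M$ be a convex combination $\sum_st_{is}p_{is}$ of elements of $K_i$. For a multi-index $\sigma$, let $M_\sigma$ have rows $p_{i\sigma_i}$, and put $t_\sigma=\prod_it_{i\sigma_i}$. The determinant and the adjugate matrix are affine in each row. Therefore
$$\det M=\sum_\sigma t_\sigma\det M_\sigma,\qquad\operatorname{adj}M=\sum_\sigma t_\sigma(\det M_\sigma)M_\sigma^{-1}.$$
By Step 2, $M$ is nonsingular and $M^{-1}$ is a convex combination of the $M_\sigma^{-1}$. So (17) holds for $M$ too.

*Step 4: conclusion.* Let $h\ne0$ and $\Delta_i=f_i(x_i+h)-f_i(x_i)$. Apply Proposition 7.2 to the segment $[x_i,x_i+h]$ in both directions. This gives $p_i',p_i''\in K_i$ with
$$\langle p_i',h\rangle\ge\Delta_i-\varepsilon,\qquad\langle p_i'',h\rangle\le\Delta_i+\varepsilon.$$
Some $p_i\in[p_i',p_i'']$ then satisfies $|\langle p_i,h\rangle-\Delta_i|\le\varepsilon$. By Step 3,
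$$\|h\|\le\frac{\max_i|\Delta_i|+\varepsilon}{c-\varepsilon}.$$
Letting $\varepsilon\to0$ proves (14). The existence of solutions is part of multi-regularity, and (14) gives their uniqueness and the Lipschitz estimate. □

**Remark 1:** If the $f_i$ are Lipschitz continuous, their gradients at points of $U$ belong to $K_i$. Step 3 then shows that the hypothesis of Clarke's inverse function theorem [3] follows from multi-regularity, although no convex hulls appear in (4).

**Remark 2:** The passage to convex hulls in Step 3 is familiar from the theory of interval linear systems [18]. For piecewise affine mappings, a related uniqueness result is the theorem of Kuhn and Löwen [14] on coherently oriented mappings with at most four pieces around each face of codimension two.
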